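# Attaining the False Discovery Rate Oracle With High-Dimensional z Values: A Quasi-Polynomial Procedure and a Matching Low-Degree Bound

Claude

*Autonomous unpublished manuscript*

We study when the local false discovery rate oracle can be attained if each of $m$ hypotheses is tested with a vector of z values. The vectors are independent and normal, with identity covariance and dimension $\lfloor m^\gamma\rfloor$, $0<\gamma<1$. The nonnull proportion $p$ is fixed, and the nonnull means follow an arbitrary unknown distribution on the ball of radius $(2r\log m)^{1/2}$. We show that the oracle can be attained uniformly, with finite-sample control of the false discovery rate, if $r<1-\gamma$, and cannot be if $r>1-\gamma$. We then construct a procedure that attains it in quasi-polynomial time whenever $r$ is less than

$$r_*(\gamma)=\min_{k=0,1,2,\ldots}\ \max\Big\{\frac{1-(k+1)\gamma}{2},\ \frac{k}{3k+1}\Big\}.$$

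For every $r>r_*(\gamma)$ we give random instances in which the oracle has power tending to 1, yet every polynomial in the data of degree at most $m^c$, for some $c>0$, is asymptotically uncorrelated with the truth of each hypothesis. This is evidence of computational hardness, not a proof of it for all algorithms. The procedures use $p$ only to set the nominal level.

KEY WORDS: Compound decision rule; False discovery rate; Local false discovery rate; Low-degree polynomial; Moment tensor; Normal mixture.

## 1. INTRODUCTION

Sun and Cai (2007), building on Robbins (1951), argued that reducing each test to a p value discards information that the other tests could help to exploit. Their oracle ranks hypotheses by the local false discovery rate (Lfdr) of the z value. Their adaptive procedure matches the oracle asymptotically, provided that the marginal density and the other unknown quantities are estimated consistently.

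For a scalar z value, the information at stake is its sign. When each hypothesis has many measurements, such as the associations of a genetic variant with many traits, it is a direction in $\mathbb R^d$. The chi-squared p value can then be useless while the oracle has power near 1. However, consistent density estimation can no longer be taken for granted. The question becomes whether the gain promised by the oracle can be realized at all, and at what computational cost.

Validity in this setting is well understood. BONuS (Li, Yang, Lei, Ho, and Fithian 2021) and AdaDetect (Marandon, Lei, Mary, and Roquain 2024) control the false discovery rate (FDR) with a learned score, and their power depends on the quality of that score. Chakraborty, Lee, and Katsevich (2026) computed the power of such methods in growing dimension when the nonnull means lie on a single line. For a general distribution of means, the known rates for the nonparametric maximum likelihood estimator contain a power of $\log m$ that grows with $d$ (Saha and Guntuboyina 2020). They give no information when $d$ is a power of $m$.

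In this article we take $d=\lfloor m^\gamma\rfloor$, fix the nonnull proportion, and assume of the nonnull means only that their squared lengths are at most $2r\log m$. With independent standard normal noise, we obtain three results.

a. Without a limit on computation, the boundary for uniform attainment of the oracle is $r=1-\gamma$ (Theorem 1).

b. For $r>r_*(\gamma)$, there are instances that are easy for the oracle on which no sum of functions of at most $m^c$ observations correlates with the truth (Theorem 2).

c. For $r<r_*(\gamma)$, one procedure attains the oracle uniformly in time $\exp\{(\log m)^{O(1)}\}$ (Theorem 3).

Results b and c are the main contribution. They meet along a staircase with infinitely many steps, which lies strictly below the statistical boundary for every $\gamma$ (Table 1). Each step corresponds to one order of moment tensor.

*Table 1. The first segments of the boundary $r_*$, which tends to $1/3$ as $\gamma\downarrow0$*

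| $\gamma$ | $[\frac12,1)$ | $[\frac14,\frac12]$ | $[\frac3{14},\frac14]$ | $[\frac17,\frac3{14}]$ | $[\frac2{15},\frac17]$ |
|---|---|---|---|---|---|
| $r_*(\gamma)$ | $(1-\gamma)/2$ | $1/4$ | $(1-2\gamma)/2$ | $2/7$ | $(1-3\gamma)/2$ |

Section 2 sets up the problem and reduces it to density estimation. Section 3 gives the statistical boundary and the low-degree bound. Section 4 presents the adaptive procedure and relates it to work on learning mixtures. Section 5 discusses limitations. All proofs are in the Appendix.

## 2. COMPOUND DECISION PROBLEM FOR VECTOR z VALUES

Fix $p,\gamma\in(0,1)$ and $r>0$, and put

$$d=\lfloor m^\gamma\rfloor,\qquad L=\log m,\qquad \rho^2=2rL.$$

Let $\mathcal H$ be the set of all distributions on the ball $\mathbb B=\{\mu\in\mathbb R^d:\|\mu\|\le\rho\}$. For $H\in\mathcal H$, let the triples $(\theta_i,\mu_i,X_i)$, $i=1,\ldots,m$, be independent, with

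$$\theta_i\sim\text{Bernoulli}(p),\qquad \mu_i\mid\theta_i\sim(1-\theta_i)\delta_0+\theta_iH,\qquad X_i\mid\theta_i,\mu_i\sim \mathrm N(\mu_i,I_d).\tag{1}$$

Only the $X_i$ are observed. Write $P_0$ and $E_0$ for probability and expectation under $\mathrm N(0,I_d)$, and $\|\cdot\|_1$ for the norm of $L^1(P_0)$. With $G=(1-p)\delta_0+pH$, the marginal density of $X_i$ relative to $P_0$ is

$$h_G(x)=\int\Lambda_\mu(x)\,dG(\mu),\qquad \Lambda_\mu(x)=\exp(\mu\cdot x-\|\mu\|^2/2).$$

Thus $\text{Lfdr}(x)=(1-p)/h_G(x)$.

Suppose that a procedure makes $R$ rejections, of which $N_{10}$ are false and $N_{11}$ are true. Its FDR is $E\{N_{10}/\max(R,1)\}$, and its power is $E(N_{11})/(mp)$. Fix $q\in(0,1)$ and let $\alpha=(1-p)q$.

A test $\psi:\mathbb R^d\to[0,1]$, applied to every $X_i$, has marginal FDR $E(N_{10})/E(R)$ at most $\alpha$ exactly when $E_0\psi\le qE_0(\psi h_G)$. The oracle uses the most powerful such test, which thresholds the Lfdr. Denote its power by $\mathrm{Pow}_{OR}(H)$. For a fixed model, this oracle is also asymptotically optimal among all rules that control the false discovery proportion with high probability (Nie and Wu 2023).

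A sequence of procedures *attains the oracle* if its FDR is at most $\alpha$ for every $m$ and every $H\in\mathcal H$, and

$$\limsup_{m\to\infty}\ \sup_{H\in\mathcal H}\ \{\mathrm{Pow}_{OR}(H)-\text{power under }H\}\le0 .$$

Our procedures share a standard sample-splitting form. Set aside a uniformly random subset of $o(m)$ observations, accept their hypotheses, and use them to compute a bounded function $\hat h$, or a density relative to $P_0$. For each remaining $i$, simulate $Z_{i1},\ldots,Z_{im}$ from $P_0$, independently over $i$. Then

$$\begin{aligned}&\text{let } P_i=\frac{1+\#\{l:\hat h(Z_{il})>\hat h(X_i)\}}{m+1},\text{ with ties broken by independent uniform marks;}\\&\text{apply the step-up rule of Benjamini and Hochberg (1995) at level } q.\end{aligned}\tag{2}$$

*Proposition 1.* (a) For any fixed means, $m_0$ of which are null, procedure (2) has FDR at most $qm_0/m$. Hence its FDR under (1) is at most $\alpha$. (b) If $\|\hat h-h_G\|_1\to0$ in probability, uniformly over $H\in\mathcal H$, then (2) attains the oracle.

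Part (b) needs no regularity condition on the distribution of the Lfdr. The convexity of $h_G$ supplies what is needed, uniformly in the dimension.

*Remark 1.* To reach a prescribed $\alpha$, one must know $p$ and take $q=\alpha/(1-p)$. If $p$ is unknown, then a prescribed $q$ gives FDR at most $q$ and the power of the oracle at level $(1-p)q$. Because nonnull means can be arbitrarily short, $p$ cannot be estimated uniformly over $\mathcal H$.

*Remark 2.* Chi-squared p values are asymptotically uninformative throughout model (1). The law of $\|X_i\|$ is unchanged if $\mu_i$ is replaced by $\|\mu_i\|v/\sqrt d$, with $v$ uniform on $\{\pm1\}^d$. The resulting mixture has chi-squared divergence at most $\cosh^d(\rho^2/d)-1\to0$ from $P_0$.

## 3. LIMITS ON ATTAINING THE ORACLE

### 3.1 Unrestricted Procedures

*Theorem 1* (The statistical boundary). Consider model (1).

(a) If $r<1-\gamma$, then a procedure of the form (2) attains the oracle.

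(b) If $r>1-\gamma$, then for every sequence of procedures with FDR at most $\alpha$ on $\mathcal H$, there are $H_m\in\mathcal H$ such that $\mathrm{Pow}_{OR}(H_m)\to1$ and the power of the procedures is at most $q+o(1)$.

Power $q$ is also achieved by ignoring the data and rejecting everything with probability $q$. The estimator behind part (a) searches over exponentially many mixtures.

### 3.2 Statistics of Low Order

A statistic has *order at most $D$* if it is a sum of square-integrable functions, each depending on at most $D$ of the vectors $X_1,\ldots,X_m$. This is the coordinate degree of Hopkins (2018). The class contains all polynomials of degree $D$ and all square-integrable U statistics of order $D$. A kernel density estimate with a fixed bounded kernel, evaluated at $X_i$, has order 2.

With the convention $r/0=\infty$, the definition of $r_*$ gives

$$r<r_*(\gamma)\iff \sup_{k\ge0}\ \big[2r+(k+1)\min(\gamma,r/k)\big]<1.\tag{3}$$

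Here we use that $r_*(\gamma)<1/3$ and that the bracket tends to $3r$ as $k\to\infty$. Likewise, $r>r_*(\gamma)$ exactly when the bracket exceeds 1 for some $k$.

*Theorem 2* (Failure of low-order statistics). Consider model (1) with $r>r_*(\gamma)$. There are a constant $c>0$ and finitely supported priors $\Pi_m$ on $\mathcal H$ with the following properties.

(a) $\mathrm{Pow}_{OR}(H)\to1$ uniformly over the support of $\Pi_m$.

(b) When $H$ is drawn from $\Pi_m$,

$$\max_i\ \sup_f\ |\operatorname{corr}(f,\theta_i)|\to0,$$

where $f$ ranges over all nonconstant statistics of order at most $m^c$.

For $r_*(\gamma)<r<1-\gamma$, the procedure of Theorem 1(a) has power tending to 1 on these same instances. The information is therefore in the data, but low-order statistics do not capture it.

*Remark 3.* Bounds of this kind are a standard form of evidence for computational hardness (Hopkins 2018; Schramm and Wein 2022). Theorem 2 concerns the correlation of $f$ itself, not of nonlinear functions of $f$. The general conjecture that such bounds rule out quasi-polynomial algorithms has counterexamples in other problems (Buhai, Hsieh, Jain, and Kothari 2025).

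## 4. AN ADAPTIVE PROCEDURE IN QUASI-POLYNOMIAL TIME

### 4.1 Construction

Let $r<r_*(\gamma)$, and fix $r<r'<r''<r_*(\gamma)$. Let $1-\varepsilon_0$ be the supremum in (3) evaluated at $r''$, and let $c_0=\min(\varepsilon_0,r''-r')/20$. Let $t$ be the largest even integer with $L^t\le m^{c_0}$. Put

$$T=m^{r'},\qquad \sigma=m^{-r''},\qquad \eta=L^{-4},\qquad \zeta=m^{-1/t},\qquad n=\lfloor m/L^2\rfloor .$$

We take $m$ large enough that $t\ge2$, so that $1/\zeta\le L^{2/c_0}$; for smaller $m$, set $\hat h=1$. The estimator uses $t+1$ disjoint batches of $n$ observations, which is $o(m)$ in total.

Write $K_\mu=\min(\Lambda_\mu,T)$. We fit a mixture of the functions $K_\mu$ one component at a time. The difficulty is that each step requires a search over $\mu\in\mathbb B$. We show that it suffices to search among vectors formed from the components already fitted and from the convex set

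$$\mathcal M=\Big\{\int\mu\,\omega(\mu)\,dG(\mu):\ 0\le\omega\le T,\ \int\omega\,dG\le1\Big\}.\tag{4}$$

Roughly, $\mathcal M$ consists of the mean effects of subpopulations of mass at least $1/T$. The first two steps compute a small net for this unknown set.

*Step 1* (Moment subspaces). We construct subspaces $V_j\subset W_j\subset(\mathbb R^d)^{\otimes j}$ for $j=1,\ldots,t$, starting from $W_1=\mathbb R^d$. Write $P_W$ for the orthogonal projection onto $W$.

For each $X$ in batch $j$, simulate $Z_1,\ldots,Z_{2j}$ from $P_0$ and put $X^{(a)}=X+\sqrt{2j}\,(Z_a-\bar Z)$. Given the mean $\mu$ of $X$, these are independent $\mathrm N(\mu,2jI_d)$ vectors. Form

$$Y=P_{W_j}\big(X^{(1)}\otimes\cdots\otimes X^{(j)}\big),\qquad Y'=P_{W_j}\big(X^{(j+1)}\otimes\cdots\otimes X^{(2j)}\big).$$

Let $\hat A_j$ be the batch average of $(YY'^\top+Y'Y^\top)/2$. Let $V_j$ be the span of its eigenvectors with eigenvalues greater than $2\sigma$.

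On $(\mathbb R^d)^{\otimes(j+1)}$, let $Q_i$ act as the identity on factor $i$ and as $I-P_{V_j}$ on the other $j$ factors. Define

$$W_{j+1}=\text{the span of the eigenvectors of }\textstyle\sum_{i=1}^{j+1}Q_i\text{ with eigenvalues at most }L^{-2}.\tag{5}$$

*Step 2* (A net). Generate $\lceil2m\exp(13t/\zeta)\rceil$ independent vectors in $\mathbb R^d$ as follows. Draw a standard normal tensor in $V_t$, choose one of its $t$ factors uniformly, and contract the other factors with independent $\mathrm N(0,I_d)$ vectors.

For every set of at most $J_1=\lceil32\zeta^{-1}\log(\rho/\eta)\rceil$ of these vectors, take a grid that is an $\eta$-net for the intersection of $\mathbb B$ with their span. Let $\mathcal N$ be the union of these grids and $\{0\}$.

*Step 3* (Greedy fitting). Start with $h=0$. At each iteration, the *candidates* are the projections onto $\mathbb B$ of the vectors $3\rho^2L(w-w')$. Here $w\in\mathcal N$, and $w'$ is an average of $J_2=\lceil\rho^2/\eta^2\rceil$ vectors, each equal to 0 or to a previously selected candidate. For each candidate $\mu$, estimate

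$$\Gamma_h(\mu)=E_0\Big[h_G\,\frac{K_\mu-h}{1+h}\Big]-E_0\Big[h\,\frac{K_\mu-h}{1+h}\Big].\tag{6}$$

The first term is estimated by an average over the last batch, and the second by an average over one fixed set of $n$ simulated null vectors. If every estimate is below $2/L$, then stop. Otherwise, select the candidate with the largest estimate and replace $h$ by $(1-s)h+sK_\mu$, where $s=1/(10TL)$. Allow at most $\lceil20TL^3\rceil+1$ iterations, and let $\hat h$ be the final $h$.

### 4.2 Validity and Attainment

*Theorem 3* (Attainment in quasi-polynomial time). Consider model (1) with $r<r_*(\gamma)$. With probability tending to 1 uniformly over $H\in\mathcal H$, Steps 1–3 give $\|\hat h-h_G\|_1\le4L^{-1/2}$. Consequently, procedure (2) with this $\hat h$ attains the oracle. Its running time is at most $\exp(L^C)$ for large $m$, where $C$ depends only on $\gamma$ and the constants $r,r',r''$.

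Running time is counted in real arithmetic, with elementary functions and random draws at unit cost and symmetric eigendecomposition at polynomial cost. The quantity $r$ enters only as an upper bound on the effect sizes.

*Remark 4.* The staircase can be understood as follows. The subpopulations that matter to the oracle have mass at least about $m^{-r}$. Estimating an $A\times A$ moment matrix to that accuracy takes about $m^{2r}A$ observations. At order $k$, at most about $\min(d^k,m^r)$ directions are retained. Lemma A.1 shows that order $k+1$ then requires only $A\approx\min(d^k,m^r)^{1+1/k}$ directions. Requiring $m^{2r}A\ll m$ at every order gives (3).

### 4.3 Connection to Work on Learning Normal Mixtures

Estimating high moments by repeated projection is an idea of Liu and Li (2022). Diakonikolas and Kane (2024) developed it into a polynomial-time density estimator for $N$-component mixtures whose means lie in a ball of radius $O(\sqrt{\log N})$. Their sample size is polynomial in $N$ and $d$, with no sharp exponent. Gatmiry, Kelner, and Lee (2024) allowed some continuous mixing distributions, using quasi-polynomial time and a quasi-polynomial sample. Theorem 3 is slower than the method of Diakonikolas and Kane, but it places no bound on the number of components, and its exponent matches Theorem 2. The sharp exponent depends on using (5) in place of the larger space $V_j\otimes\mathbb R^d$.

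Random contraction of moment tensors was used by Barak, Kelner, and Steurer (2015), and small covers were obtained from moment subspaces by Diakonikolas and Kane (2020). Greedy mixture fitting follows Li and Barron (2000). Replacing a search by a net of gradients is in the spirit of Chatterjee and Dembo (2016).

On the lower-bound side, the segment $k=0$ corresponds to the known spectral threshold $m\approx N^2d$ for $N$ clusters (Lesieur et al. 2016; see Even, Giraud, and Verzelen 2024 for low-degree bounds). The other segments combine sampling noise with the interference among components that Wein (2023) analyzed for tensor decomposition. Our proof builds a dual certificate in a basis of latent variables, as did Wein (2023) and Sohn and Wein (2025). To our knowledge, the boundary $r_*$ has not appeared before.

## 5. DISCUSSION

In model (1), the advantage of z values over chi-squared p values can be as large as possible. Theorems 1–3 show that this advantage is uniformly available in principle for $r<1-\gamma$, and available in quasi-polynomial time for $r<r_*(\gamma)$. Above $r_*$, low-order statistics can miss it entirely. Larger effects make the oracle harder to match because they let it profit from rarer subpopulations, which the statistician must first find.

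Several questions remain. We have not treated the boundary cases $r=r_*(\gamma)$ and $r=1-\gamma$, a vanishing nonnull proportion, or an unknown null distribution. We do not know whether polynomial time suffices throughout $r<r_*(\gamma)$. The procedure of Section 4 is designed to establish the exponent, and we make no claim about its performance at practical sample sizes.

## APPENDIX: PROOFS

Throughout, $m$ is sufficiently large, $C$ denotes a constant that does not depend on $m$ or $H$, and all limits are uniform in $H$. We use the following known facts.

(F1) *Hypercontractivity* (O'Donnell 2014, chaps. 9 and 11). Let $b\ge2$. If the coordinates of $Y$ are polynomials of degree at most $j$ in independent normal variables, then $(E\|Y\|^b)^{1/b}\le(b-1)^{j/2}(E\|Y\|^2)^{1/2}$. If $v$ is uniform on a cube $\{\pm1\}^{d_0}$ and $\chi_S(v)=\prod_{i\in S}v_i$, then $(E|\sum_Sc_S\chi_S(v)|^b)^{2/b}\le\sum_S(b-1)^{|S|}c_S^2$.

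(F2) *Sums of random matrices* (Tropp 2016). For independent centered $A\times A$ matrices $M_i$, let $\nu=\max(\|\sum EM_iM_i^\top\|,\|\sum EM_i^\top M_i\|)$. Then

$$\big(E\|\textstyle\sum M_i\|^2\big)^{1/2}\le C\big\{\sqrt{\nu\log(2A)}+\log(2A)\,(E\max_i\|M_i\|^2)^{1/2}\big\}.$$

(F3) *Maurey's sampling argument.* A mean of Hilbert space vectors of norm at most $b$ is within $b/\sqrt J$ of an average of $J$ of them. This follows by computing the variance of an average of $J$ independent draws.

For any $r'>r$ and $T=m^{r'}$, put $\bar h=\int K_\mu\,dG$. Under $\mathrm N(\mu,I_d)$, the variable $\log\Lambda_\mu$ is $\mathrm N(\|\mu\|^2/2,\|\mu\|^2)$. Hence

$$\|h_G-\bar h\|_1\le\kappa:=\sup_{\mu\in\mathbb B}E_0(\Lambda_\mu-K_\mu)\le m^{-(r'-r)^2/(4r)}.\tag{A.1}$$

### Proof of Proposition 1

Given the split, $\hat h$, and the means, the $P_i$ are independent, and the null ones are uniform on $\{1,\ldots,m+1\}/(m+1)$. The theorem of Benjamini and Hochberg bounds the conditional FDR by $q$ times the null fraction among the tested hypotheses. Averaging gives (a).

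For (b), let $\beta(a)=\max\{E_0(\psi h_G):E_0\psi=a\}$. This function is continuous and concave, with $\beta(0)=0$ and $\beta(1)=1$. Let $a^*$ be the largest $a$ with $\beta(a)\ge a/q$. Then $a^*\le q$ and $\beta(a^*)=a^*/q$. The function $\beta(a)-(1-p)a$ is $p$ times the best power at size $a$, and so is nondecreasing. Therefore

$$p\,\mathrm{Pow}_{OR}(H)=(1-\alpha)a^*/q .$$

We claim that for each $\varepsilon>0$ there is $\varepsilon'>0$, depending only on $\varepsilon$ and $q$, such that

$$a^*\ge2\varepsilon\quad\Longrightarrow\quad\beta(a^*-\varepsilon)\ge(a^*-\varepsilon)/q+\varepsilon'.\tag{A.2}$$

Let $\Phi$ be the standard normal cdf and $g(z)=\inf\{y:P_0(h_G\le y)\ge\Phi(z)\}$. Ehrhard's (1983) inequality states that $\Phi^{-1}\circ P_0$ is concave under Minkowski combinations of convex sets. Applied to the sublevel sets of the convex function $h_G$, it shows that $g$ is convex. Also, $g$ is nondecreasing, $0\le g\le1/(1-\Phi)$, and

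$$\beta(a)=1-\int_{-\infty}^{\Phi^{-1}(1-a)}g\,d\Phi .$$

If (A.2) fails, then along a sequence of counterexamples we may pass to limits of $g$, $\beta$, and $a^*$, by Helly's theorem and dominated convergence. In the limit, $\beta(a)-a/q$ is concave and nonnegative on $(0,a^*]$ and vanishes at the interior point $a^*-\varepsilon$. It therefore vanishes identically there, so $g=1/q$ on a right half-line. A convex nondecreasing function with this property is constant. This gives $\beta(1)=1/q$, a contradiction.

If $a^*<2\varepsilon$, then the oracle power is $O(\varepsilon)$. Otherwise, put $a=a^*-\varepsilon$. By Hoeffding's inequality, the $P_i$ are uniformly within $o_P(1)$ of the exact randomized null tail probabilities of $\hat h(X_i)$. The test $\psi$ that rejects when this tail probability is at most $a$ maximizes $E_0(\psi\hat h)$ at size $a$. Thus

$$E_0(\psi h_G)\ge\beta(a)-2\|\hat h-h_G\|_1 .$$

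By (A.2), with probability tending to 1, a fraction at least $a/q+\varepsilon'/2$ of the $P_i$ lie below $a+q\varepsilon'/4$. The step-up rule then makes $R\ge(1-o(1))ma/q$ rejections. The Glivenko–Cantelli theorem for the null p values gives $N_{10}\le\alpha R+o_P(m)$. Hence $E(N_{11})/m\ge(1-\alpha)a/q-o(1)$. Letting $\varepsilon\downarrow0$ proves (b). ∎

### Proof of Theorem 1

(a) We combine a soft covering argument (Wyner 1975) with minimum distance estimation. Choose $r<r'<1-\gamma$ and $J=\lceil TL\rceil$. Since $E_0K_\mu^2\le T$, (F3) and (A.1) show that $h_G$ is within $L^{-1/2}+2\kappa$ in $L^1(P_0)$ of an average of $J$ functions $\Lambda_\mu$. Moving each $\mu$ to a $(1/L)$-net of $\mathbb B$ costs at most $1/L$. We obtain a fixed family of $M$ densities, with $\log M\le CJd\log L$, that approximates every $h_G$ within $o(1)$.

The estimator of Yatracos (1985), based on $n$ observations, has expected $L^1$ error at most three times the best error in the family plus $C\{\log(2M)/n\}^{1/2}$. With $n=\lfloor m/L^2\rfloor$ this tends to 0, and Proposition 1 applies.

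(b) We define a prior that is used again in Theorem 2. Let $0<\nu<r$ and $0<\gamma_0\le\gamma$, and put

$$N=\lceil m^\nu\rceil,\qquad d_0=\lfloor m^{\gamma_0}\rfloor,\qquad a=\rho/\sqrt{d_0}.$$

Draw $v_1,\ldots,v_N$ independently and uniformly from $\{\pm1\}^{d_0}$, and regard them as vectors in the first $d_0$ coordinates of $\mathbb R^d$. Let

$$H=\frac1{2N}\sum_{b=1}^N(\delta_{av_b}+\delta_{-av_b}).\tag{A.3}$$

Take $\nu<\nu'<r$. For every such $H$, the test that rejects when $\max_b|v_b\cdot x|/\sqrt{d_0}>\sqrt{2\nu'L}$ has size at most $2Nm^{-\nu'}\to0$ and power tending to 1. Thus $\mathrm{Pow}_{OR}(H)\to1$.

Let $\mathbb P$ and $\mathbb Q$ be the laws of the data given $\theta_1=1$ and $\theta_1=0$, averaged over the prior. By exchangeability, we may suppose under $\mathbb P$ that $X_1$ has mean $\pm av_1$.

Now take $\gamma_0=\gamma$ and $1-\gamma<\nu<r$. Reveal the sign of the mean of $X_1$; under $\mathbb Q$ this is an independent fair sign, and by symmetry we take it to be positive. Reveal also $v_2,\ldots,v_N$ and the label, component index, and sign of each $X_j$, $j\ge2$.

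Suppose that $n_1$ of these observations belong to $v_1$, so that $En_1\le m/N$. Given them, the coordinates of $v_1$ are independent with means $\tau_i=\tanh(aU_i)$. Here $U_i$ is the sign-corrected sum of their $i$th coordinates, so $U_i\mid v_1\sim\mathrm N(n_1av_{1i},n_1)$. Thus

$$E(\tau_i^2\mid n_1)\le\min(1,\,n_1a^2+n_1^2a^4)\le2n_1a^2 .$$

The conditional density of $X_1$ under $\mathbb P$, relative to $P_0$, is $\prod_ie^{-a^2/2}\{\cosh(ax_i)+\tau_i\sinh(ax_i)\}$. Bounding the Kullback–Leibler divergence of each factor by its chi-squared divergence gives

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le\sum_{i=1}^dE\{\cosh(a^2)-1+\tau_i^2\sinh(a^2)\}\le C\frac{\rho^4}{d}\Big(1+\frac mN\Big)\to0 .$$

The same holds for every hypothesis. By Pinsker's inequality, the power of any procedure, averaged over the prior, is at most $E(N_{10})/\{m(1-p)\}+o(1)$. Since $R\le m$, FDR control implies $E(N_{10})\le\alpha m$. The average power is therefore at most $q+o(1)$, and so is the power at some $H$ in the support. ∎

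### Proof of Theorem 2

Choose $k\ge0$ for which the bracket in (3) exceeds 1. Then choose $0<\nu<r$ and $0<\gamma_0<\gamma$ such that

$$k\gamma_0<\nu,\qquad 2\nu+(k+1)\gamma_0>1.\tag{A.4}$$

Use the prior (A.3), for which (a) has been proved. By symmetry it suffices to treat $i=1$. Let $D=\lfloor m^c\rfloor$, with $c<\nu$ to be chosen.

We construct a random variable $U$, depending also on the latent variables, such that

$$E_{\mathbb P}f-E_{\mathbb Q}f=E_{\mathbb Q}(fU)\quad\text{for all $f$ of order at most }D,\qquad E_{\mathbb Q}U^2\to0.\tag{A.5}$$

Taking $f=1$ shows that $E_{\mathbb Q}U=0$. Since $\operatorname{var}f\ge(1-p)\operatorname{var}_{\mathbb Q}f$, (A.5) gives $\operatorname{corr}(f,\theta_1)^2\le pE_{\mathbb Q}U^2\to0$. By approximation in $L^2$, we may assume that the summands of $f$ are bounded.

*Expansion of the likelihood.* For $S\subset\{1,\ldots,d_0\}$, let

$$g_S(x)=e^{-\rho^2/2}\prod_{i\in S}\sinh(ax_i)\prod_{i\le d_0,\,i\notin S}\cosh(ax_i).$$

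Then $(\Lambda_{av}+\Lambda_{-av})/2=\sum_{|S|\text{ even}}\chi_S(v)g_S$. The $g_S$ are orthogonal in $L^2(P_0)$, $E_0g_S=1\{S=\emptyset\}$, and

$$E_0g_S^2=\cosh^{d_0}(a^2)\tanh^{|S|}(a^2)\le2a^{2|S|},\qquad E_0g_\emptyset^2\to1 .$$

Let $\mathcal S$ be the family of nonempty sets of even size. Call $S\in\mathcal S$ *short* if $|S|\le2k$ and *long* otherwise. Put $Y_S=\sum_{b\le N}\chi_S(v_b)$ and $Y=(Y_S)_{S\in\mathcal S}$. For fixed $x_1$, define

$$\varphi(y)=\int f(x_1,\ldots,x_m)\prod_{j\ge2}\Big\{1-p+pg_\emptyset(x_j)+\frac pN\sum_{S\in\mathcal S}y_Sg_S(x_j)\Big\}dP_0(x_j).$$

Each factor integrates to 1, so $\varphi$ is a polynomial of degree at most $D$. The conditional mean of $f(x_1,X_2,\ldots,X_m)$ given $v_1,\ldots,v_N$ is $\varphi(Y)$.

For $j\ge2$, let

$$\xi_{j,S}=\frac{p(1-\theta_j)g_S(X_j)}{N(1-p)} .$$

For bounded $u$, we have $E\{\xi_{j,S}u(X_j)\mid v_1,\ldots,v_N\}=(p/N)E_0(g_Su)$. Multiplying $f$ by $\xi_{j,S}$ thus replaces the $j$th factor in $\varphi$ by its derivative in $y_S$.

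For a tuple $\mathbf S=(S_1,\ldots,S_l)\in\mathcal S^l$, with short entries $A_1,\ldots,A_{l_1}$ and long entries $B_1,\ldots,B_{l_2}$, put

$$\Xi_{\mathbf S}=\Big\{\frac{(N-l_1)!}{N!}\sum_{b_1,\ldots,b_{l_1}\text{ distinct}}\ \prod_i\chi_{A_i}(v_{b_i})\Big\}\Big\{\sum_{j_1,\ldots,j_{l_2}\text{ distinct}}\ \prod_i\xi_{j_i,B_i}\Big\}.$$

The product rule and exchangeability give

$$E\{f(x_1,X_2,\ldots,X_m)\,\Xi_{\mathbf S}\}=E\Big\{\prod_{i\le l_1}\chi_{A_i}(v_i)\ \partial_{B_1}\cdots\partial_{B_{l_2}}\varphi(Y)\Big\}.\tag{A.6}$$

*A mixed parametrization.* For $s\in\mathbb R^{\mathcal S}$, let $M(s)=E\exp\{\sum_Ss_S\chi_S(v_1)\}$ and $u_S(s)=\partial_S\log M(s)$. Put $z_S=u_S(s)$ for short $S$ and $z_S=s_S$ for long $S$. Write $\triangle\mathbf S$ for the symmetric difference of the entries of $\mathbf S$. We claim that, as formal power series,

$$u_S=\sum_{l\ge1}\ \sum_{\mathbf S\in\mathcal S^l:\,\triangle\mathbf S=S}c(\mathbf S)\,z_{S_1}\cdots z_{S_l},\qquad |c(\mathbf S)|\le3600^{\,l}.\tag{A.7}$$

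The cumulant expansion is

$$u_S=s_S+\sum_{l\ge2}\ \sum_{\mathbf S\in\mathcal S^l}\frac{\operatorname{cum}(\chi_S,\chi_{S_1},\ldots,\chi_{S_l})}{l!}\,s_{S_1}\cdots s_{S_l}.$$

By the formula for cumulants in terms of moments, each coefficient vanishes unless $\triangle\mathbf S=S$, and its absolute value is at most $(l+1)^{l+1}/l!\le15^l$. For short $S$, this equation expresses $s_S$ as $z_S$ minus terms of degree at least 2. For long $S$, we have $s_S=z_S$.

Repeated substitution therefore writes $u_S$ as a sum over ordered rooted trees in which every internal vertex has at least two children and the leaves carry the variables $z_{S_1},\ldots,z_{S_l}$. The label of an internal vertex is the symmetric difference of the labels of the leaves below it, so the leaves determine all labels. There are at most $16^l$ such trees with $l$ leaves. Each has fewer than $2l$ edges, and hence weight at most $15^{2l}$ in absolute value. This proves (A.7).

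For $\varphi(y)=e^{s\cdot y}$, the right side of (A.6) equals $M(s)^Nz_{S_1}\cdots z_{S_l}$, whereas $E\{\chi_S(v_1)\varphi(Y)\}=M(s)^Nu_S$. Each $z_S$ vanishes at $s=0$. Multiply (A.7) by $M(s)^N$ and compare the Taylor coefficients in $s$ of degree at most $D$. This gives an identity valid for every polynomial $\varphi$ of degree at most $D$, which by (A.6) reads

$$E\{f(x_1,X_2,\ldots,X_m)\chi_S(v_1)\}=E\{f(x_1,X_2,\ldots,X_m)U_S\},$$

where

$$U_S=\sum_{l=1}^D\ \sum_{\mathbf S\in\mathcal S^l:\,\triangle\mathbf S=S}c(\mathbf S)\,\Xi_{\mathbf S}.$$

Under $\mathbb Q$, the vector $X_1\sim P_0$ is independent of the other observations and their latent variables. Under $\mathbb P$, its conditional density is $g_\emptyset+\sum_{S\in\mathcal S}\chi_S(v_1)g_S$. The identity in (A.5) therefore holds with

$$U=g_\emptyset(X_1)-1+\sum_{S\in\mathcal S}g_S(X_1)U_S .$$

*The second moment.* The $\xi_{j,S}$ are independent of the $v_b$, centered, independent over $j$, and orthogonal over $S$. Hence $\Xi_{\mathbf S}$ and $\Xi_{\mathbf S'}$ are orthogonal unless $\mathbf S'$ is a permutation of $\mathbf S$. Since $D\le N/2$, counting the matching terms gives $E\,\Xi_{\mathbf S}^2\le l!\prod_iw_{S_i}$, where

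$$w_S=\frac2N\quad(S\text{ short}),\qquad w_S=\frac{2m\,a^{2|S|}}{(1-p)N^2}\quad(S\text{ long}).$$

Each tuple has at most $l!$ permutations, and $l!\le D^l$. Thus

$$E_{\mathbb Q}U^2\le o(1)+2\sum_{l=1}^D(CD^2)^l\sum_{\mathbf S\in\mathcal S^l}a^{2|\triangle\mathbf S|}\prod_iw_{S_i}.\tag{A.8}$$

Let $v$ be uniform on the cube and $w(v)=\sum_{S\in\mathcal S}w_S\chi_S(v)$. The inner sum in (A.8) equals

$$E\Big\{w(v)^l\sum_{S}a^{2|S|}\chi_S(v)\Big\}\le(1+a^4)^{d_0/2}\{Ew(v)^{2l}\}^{1/2}\le2\Delta^l,$$

where the sum on the left is over all subsets $S$, and $\Delta=\{Ew(v)^{2D}\}^{1/(2D)}$. Take $c<\gamma_0$. By (F1) and $d_0a^4=\rho^4/d_0$,

$$\Delta^2\le\sum_{S\in\mathcal S}(2D)^{|S|}w_S^2\le C\,\frac{(Dd_0)^{2k}}{N^2}+C\,\frac{m^2}{N^4}\Big(\frac{D\rho^4}{d_0}\Big)^{2k+2}.$$

By (A.4), each term is at most a fixed power of $D$ times a fixed negative power of $m$. For small enough $c$ we have $D^2\Delta\to0$, so (A.8) tends to 0. ∎

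### Proof of Theorem 3

The proof uses five lemmas. Note that $1\le\rho^2\le L$ and $t\le L$. The first lemma is a robust analog of Macaulay's bound on the growth of spaces of polynomials. It is proved by the entropy argument of Han (1978), applied to matrices.

*Lemma A.1.* For $1\le j<t$, the space in (5) satisfies $\dim W_{j+1}\le30(\dim V_j)^{1+1/j}$.

*Proof.* Assume that $W_{j+1}\ne\{0\}$; then $V_j\ne\{0\}$. Let $\Omega=P_{W_{j+1}}/\dim W_{j+1}$. For a set $B$ of tensor factors, let $\Omega_B$ be the partial trace of $\Omega$ over the other factors, and let $\mathsf S(B)=-\operatorname{tr}(\Omega_B\log\Omega_B)$. Write $[i]=\{1,\ldots,i\}$.

Strong subadditivity (Lieb and Ruskai 1973) states that $\mathsf S(B\cup B')+\mathsf S(B\cap B')\le\mathsf S(B)+\mathsf S(B')$. In particular,

$$\mathsf S([j+1])-\mathsf S([j+1]\setminus\{i\})\le\mathsf S([i])-\mathsf S([i-1]).$$

Summing over $i$ gives

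$$j\log\dim W_{j+1}\le\sum_{i=1}^{j+1}\mathsf S([j+1]\setminus\{i\}).$$

By (5), $\operatorname{tr}(\Omega Q_i)\le L^{-2}$. So the partial trace over factor $i$ has mass at most $L^{-2}$ outside $V_j$. Its entropy is at most the entropy of its diagonal in a basis adapted to $V_j$, which is at most

$$\log2+\log\dim V_j+L^{-2}j\log d\le\log(2e\dim V_j).$$

The result follows because $(2e)^2<30$. ∎

For a tensor $S$ of order $j$, write $|S|_G=\{\int\langle S,\mu^{\otimes j}\rangle^2dG(\mu)\}^{1/2}$. This is a seminorm.

*Lemma A.2.* With probability tending to 1, for all $j\le t$,

$$\dim V_j\le\rho^{2j}/\sigma,\qquad |S|_G\le L^{4j}\sqrt\sigma\,\|S\|\quad\text{for all }S\perp V_j.\tag{A.9}$$

*Proof.* Let $A_j=P_{W_j}\{\int\mu^{\otimes j}(\mu^{\otimes j})^\top dG\}P_{W_j}$. This matrix is positive semidefinite with trace at most $\rho^{2j}$. Given the earlier batches, it is the mean of $YY'^\top$. On the event

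$$\|\hat A_j-A_j\|\le\sigma,\tag{A.10}$$

it has at least $\dim V_j$ eigenvalues above $\sigma$, so $\dim V_j\le\rho^{2j}/\sigma$.

Condition on the earlier batches, and suppose that (A.10) holds at the earlier orders. Lemma A.1, the bound $\dim W_j\le d^j$, and the definition of $\varepsilon_0$ give

$$A:=\dim W_j\le30\rho^{2j}m^{j\min\{\gamma,\,r''/(j-1)\}}\le30L^jm^{1-\varepsilon_0}\sigma^2 .$$

Given $\mu$, the vectors $Y$ and $Y'$ are independent, and

$$E(YY^\top\mid\mu)=P_{W_j}(\mu\mu^\top+2jI)^{\otimes j}P_{W_j}\preceq L^{2j}P_{W_j}.$$

Hence $E(\|Y\|^2\mid\mu)\le L^{2j}A$ and $\|E(\|Y'\|^2YY^\top)\|\le L^{4j}A$. By (F1) with $b=L$, the root mean square of the maximum of $\|Y\|\|Y'\|$ over the batch is at most $eL^{3j}A$. Now (F2) gives

$$(E\|\hat A_j-A_j\|^2)^{1/2}\le C\Big\{\Big(\frac{L^{4j+1}A}n\Big)^{1/2}+\frac{L^{3j+1}A}n\Big\}\le L^{5t}m^{-\varepsilon_0/2}\sigma\le m^{-\varepsilon_0/4}\sigma .$$

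Thus (A.10) holds at all orders with probability at least $1-tm^{-\varepsilon_0/2}$.

On this event, $|S|_G\le\sqrt{3\sigma}\|S\|$ for every $S\in W_j$ orthogonal to $V_j$. This proves the second part of (A.9) for $j=1$. Suppose that it holds for $j$, and put $e_j=L^{4j}\sqrt\sigma$.

Let $S'$ have order $j+1$, with slices $S'_1,\ldots,S'_d$ along factor $i$. The Cauchy–Schwarz inequality gives

$$|Q_iS'|_G^2\le\rho^2\sum_{l=1}^d|(I-P_{V_j})S'_l|_G^2\le\rho^2e_j^2\|S'\|^2 .$$

If $S\perp W_{j+1}$, then (5) shows that $S=\sum_iQ_iS'$ for some $S'$ with $\|S'\|\le L^2\|S\|$. Hence $|S|_G\le(j+1)\rho L^2e_j\|S\|$. Finally, decompose any $S\perp V_{j+1}$ into its components in $W_{j+1}$ and $W_{j+1}^\perp$. This gives

$$|S|_G\le\{\sqrt{3\sigma}+(j+1)\rho L^2e_j\}\|S\|\le L^4e_j\|S\|.\qquad∎$$

*Lemma A.3.* Suppose that $V_t\ne\{0\}$, and let $u$ be a unit vector with $\|P_{V_t}u^{\otimes t}\|^2\ge(\dim V_t)/m$. Given $V_t$, a vector $v$ generated as in Step 2 satisfies $|u\cdot v|>\sqrt\zeta\,\|v\|/2$ with probability at least $\exp(-13t/\zeta)$.

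*Proof.* Let $\tau^2=2/\zeta$, $\Sigma=I+\tau^2uu^\top$, and

$$a_i=\operatorname{tr}\{P_{V_t}(\Sigma^{\otimes i}\otimes I^{\otimes(t-i)})\}.$$

Then $a_0=\dim V_t$ and $a_t\ge\tau^{2t}a_0/m=2^ta_0$. So $a_i\ge2a_{i-1}$ for some $i$.

Suppose that factor $i$ is the one left free, and shift the means of the first $i-1$ contracting vectors to $\tau u$. Under this shifted law,

$$E\|v\|^2=a_{i-1},\qquad E(u\cdot v)^2=(a_i-a_{i-1})/\tau^2\ge\zeta a_{i-1}/2 .$$

Let $\pi$ be the shifted probability of the event in the lemma. The coordinates of $v$ are polynomials of degree at most $t$ in normal variables. By the Cauchy–Schwarz inequality and (F1),

$$\zeta a_{i-1}/4\le E\{(u\cdot v)^2-\zeta\|v\|^2/4\}\le(\pi E\|v\|^4)^{1/2}\le3^ta_{i-1}\sqrt\pi .$$

The likelihood ratio of the shift has second moment at most $e^{t\tau^2}$, so the unshifted probability is at least $\pi^2e^{-t\tau^2}$. Including the choice of $i$, we obtain the lower bound

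$$\frac{\zeta^4e^{-2t/\zeta}}{256\,t\,81^t}\ge e^{-13t/\zeta}.\qquad∎$$

*Lemma A.4.* With probability tending to 1, every point of $\mathcal M$ is within $2\eta$ of $\mathcal N$.

*Proof.* Assume (A.9). Let $w=\int\mu\omega\,dG\in\mathcal M$, and let $u$ be a unit vector with $u\cdot w\ge\eta$. Put $S=\int\mu^{\otimes t}\omega\,dG$, so that $\|S\|\le\rho^t$. Since $t$ is even and $\int\omega\,dG\le1$, Hölder's inequality gives $\langle u^{\otimes t},S\rangle\ge\eta^t$. Since $\int\omega^2dG\le T$, the Cauchy–Schwarz inequality and (A.9) give

$$\|(I-P_{V_t})S\|\le L^{4t}\sqrt{\sigma T}\le\eta^t/2,$$

where the last step uses $8c_0<(r''-r')/2$. It follows that

$$\|P_{V_t}u^{\otimes t}\|^2\ge\frac{\eta^{2t}}{4\rho^{2t}}\ge\frac{\sigma\dim V_t}{4L^{10t}}\ge\frac{\dim V_t}m.\tag{A.11}$$

If $V_t=\{0\}$, then the first inequality shows that no such $u$ exists, and $\mathcal M$ lies within $\eta$ of 0.

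Otherwise, the set of unit vectors covered by Lemma A.3 has a $(\sqrt\zeta/4)$-net, contained in that set, of size at most $(1+8/\sqrt\zeta)^d\le e^m$. By Lemma A.3 and a union bound, with probability at least $1-e^{-m}$ every such unit vector has $|u\cdot v|>\sqrt\zeta\|v\|/4$ for some generated $v$.

Now approximate $w$ by its projection onto a growing span of generated vectors. While the residual has norm greater than $\eta$, its direction $u$ satisfies $u\cdot w>\eta$, and hence (A.11). Adding a suitable generated vector then multiplies the squared norm of the residual by at most $1-\zeta/16$. After at most $J_1$ additions, the residual has norm at most $\eta$. The projection lies in $\mathbb B$, and so is within $\eta$ of $\mathcal N$. ∎

*Lemma A.5.* On the event of Lemma A.4, at every iteration of Step 3 some candidate $\mu$ satisfies

$$\Gamma_h(\mu)\ge\tfrac13\|\bar h-h\|_1^2-L^{-1}-4\kappa .$$

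*Proof.* Define

$$f=\min\Big(\frac{\bar h-h}{1+h},\,2\Big),\qquad \Psi(\mu)=E_0(\Lambda_\mu f),\qquad b=E_0\frac{h(h_G-h)}{1+h}.$$

Then $-1\le f\le2$ and $f\le(h_G-h)/(1+h)$. By (6) and (A.1),

$$\Gamma_h(\mu)\ge\Psi(\mu)-b-2\kappa\qquad(\mu\in\mathbb B).\tag{A.12}$$

The function $\bar hf-h(\bar h-h)/(1+h)$ equals $(\bar h-h)^2/(1+h)$ where $f<2$, and is at least $\bar h-h$ where $f=2$. In both cases it is at least $(\bar h-h)^2/(1+h+\bar h)$. Since $E_0(1+h+\bar h)\le3$, the Cauchy–Schwarz inequality and (A.1) give

$$\max_{\mathbb B}\Psi-b\ \ge\ \int\Psi\,dG-b\ \ge\ \tfrac13\|\bar h-h\|_1^2-2\kappa.\tag{A.13}$$

Let $\lambda=1/(\rho^2L)$, and let $\mu^*$ maximize $\Psi(\mu)-\lambda\|\mu\|^2/2$ over $\mathbb B$. Then $\Psi(\mu^*)\ge\max_{\mathbb B}\Psi-1/(2L)$. The first-order condition is $\nabla\Psi(\mu^*)=\lambda'\mu^*$ for some $\lambda'\ge\lambda$.

We have $f=\min\{(1+\bar h)/(1+h),3\}-1$. This function is Lipschitz, and almost everywhere

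$$\nabla f=\vartheta\,\{\nabla\log(1+\bar h)-\nabla\log(1+h)\}$$

for a function $\vartheta$ with values in $[0,3]$. For almost every $x$,

$$\nabla\log\{1+\bar h(x)\}=\int\mu\,\frac{\Lambda_\mu(x)1\{\Lambda_\mu(x)<T\}}{1+\bar h(x)}\,dG(\mu)\ \in\ \mathcal M .$$

In the same way, $\nabla\log(1+h)$ lies in the convex hull $\mathcal C$ of 0 and the previously selected candidates. Both $\mathcal M$ and $\mathcal C$ are convex and contain 0. Since $\nabla\Psi(\mu^*)=E\nabla f(\mu^*+Z)$ with $Z\sim P_0$, we conclude that

$$\mu^*=3\rho^2L(w-w')\quad\text{for some }w\in\mathcal M,\ w'\in\mathcal C .$$

By Lemma A.4, $w$ is within $2\eta$ of $\mathcal N$. By (F3), $w'$ is within $\eta$ of an average of the kind allowed in Step 3. Projection onto $\mathbb B$ does not increase the distance to $\mu^*$. So some candidate is within $9\rho^2L\eta\le1/(4L)$ of $\mu^*$.

Finally, $\|\nabla\Psi(\mu)\|=\|E\{Zf(\mu+Z)\}\|\le2$, so this candidate has $\Psi\ge\max_{\mathbb B}\Psi-1/L$. The result follows from (A.12) and (A.13). ∎

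*Proof of Theorem 3.* The quantities $t$, $1/\zeta$, $J_1$, and $J_2$ are bounded by powers of $L$. Hence $\mathcal N$ and each candidate set have at most $\exp(L^C)$ elements. The matrices in Step 1 have at most $d^t\le\exp(L^2)$ rows. This proves the bound on the running time.

Condition on $\mathcal N$, which is independent of the samples used in Step 3. Each pair $(h,\mu)$ that could be examined is determined by a sequence of at most $\lceil20TL^3\rceil+1$ choices of a candidate. There are therefore at most $\exp(TL^C)$ such pairs.

The two functions averaged in estimating (6) are bounded by $T$ in absolute value. By Hoeffding's inequality, all estimates are within $1/L$ of their targets except with probability at most

$$4\exp\Big(TL^C-\frac{n}{8T^2L^2}\Big).$$

This tends to 0 because $3r'<1$. We work on the event that all estimates are this accurate and that the conclusion of Lemma A.4 holds.

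Every selected candidate then has $\Gamma=\Gamma_h(\mu)\ge1/L$. Consider the potential

$$\mathcal J(h)=E_0\{h-(1+h_G)\log(1+h)\}.$$

It starts at 0 and is never below $-2\log(1+T)\ge-L$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, an update changes it by at most

$$-s\Gamma+s^2E_0\frac{(1+h_G)(K_\mu-h)^2}{(1+h)^2}.$$

We have $(K_\mu-h)^2/(1+h)^2\le1+TK_\mu/(1+h)$. Moreover, with $b\le1$ as in Lemma A.5,

$$E_0\frac{(1+h_G)K_\mu}{1+h}=E_0K_\mu+\Gamma+b\le2+\Gamma .$$

The change in $\mathcal J$ is therefore at most

$$-s\Gamma+s^2T(4+\Gamma)\le-s\Gamma/2\le-\frac1{20TL^2}.$$

Thus there are at most $20TL^3$ updates, and Step 3 ends by its stopping rule. At that point every candidate has $\Gamma_{\hat h}(\mu)<3/L$. Lemma A.5 and (A.1) give

$$\|\hat h-h_G\|_1\le\{12(L^{-1}+\kappa)\}^{1/2}+\kappa\le4L^{-1/2}.$$

Proposition 1 completes the proof. ∎
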